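# Stable Set Algorithms from Facets: Clique Family Inequalities and Graphs with No Long Pyramid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Clique family inequalities are valid for the stable set polytope (SSP) of every graph, and with the clique inequalities they give all the non-trivial facets for quasi-line graphs. Oriolo asked for the complexity of separating them. We show that separation is NP-hard, already for claw-free graphs. Moreover, no larger class of valid inequalities can be separated in polynomial time on all graphs, unless the distance from a point to a lattice can be approximated within a polynomial factor in polynomial time.

Information on the facets of the SSP can nevertheless be turned into algorithms. In every graph, we find a maximum weighted stable set in time polynomial in the input size and in the number of facets other than clique and odd hole inequalities. These facets need not be known. Next, fix $\ell$ and exclude induced pyramids whose three paths have length at least $\ell$. The resulting class contains all perfect, all claw-free and all triangle-free graphs. In this class we optimize in quasi-polynomial time over a relaxation that satisfies every valid inequality with claw-free support. We deduce that the stable set problem in this class can be solved in time $2^{O(\log^7 n)}$ times a polynomial in the input size and in the number of facets whose support contains a claw.

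**Keywords:** *polyhedral combinatorics, stable set polytope, claw-free graphs, separation, clique family inequalities.*

## 1 Introduction

Two classical theories give polynomial algorithms for the maximum weighted stable set problem. One starts from Edmonds' work on matchings [9] and extends to claw-free graphs [21, 22]. The other, due to Grötschel, Lovász and Schrijver [15], covers the graphs whose SSP is described by clique inequalities, or by clique and odd hole inequalities. The second theory has a useful feature: its hypothesis concerns only the facets of the polytope, and no decomposition of the graph is needed.

In 2003 Oriolo [23] extended Edmonds' odd set inequalities to arbitrary graphs under the name of *clique family inequalities*. He conjectured that they suffice for quasi-line graphs, and he left open the complexity of their separation. The conjecture was proved by Chudnovsky and Seymour [5] and by Eisenbrand, Oriolo, Stauffer and Ventura [10]. Strengthened versions of the inequalities have since been found [18]. It is natural to ask whether facets of this kind yield an algorithm outside claw-free graphs.

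The known separation routines need a hypothesis on the whole graph: that of Padberg and Rao [25] is for line graphs, and that of Faenza, Oriolo and Stauffer [12] is for claw-free graphs. General purpose relaxations do not replace them. On line graphs with $n$ vertices, the semidefinite procedure of Lovász and Schrijver [19] may need $\Omega(\sqrt n)$ rounds [28], and linear extended formulations may need size $2^{\Omega(\sqrt n)}$ [27]. On the structural side, Gartland et al. [14] gave a quasi-polynomial algorithm for graphs that exclude a fixed subdivided claw. Such a class does not contain all bipartite graphs.

In this paper we first answer Oriolo's question: separation is NP-hard (Theorem 2.2). Clique inequalities are also hard to separate, and there the remedy is to separate a larger class. Under a standard assumption on lattices, no such remedy exists for clique family inequalities (Corollary 2.4). The closest earlier results are the NP-hardness of separating $\{0,\frac12\}$-cuts [3] and Del Pia's theorem [8] that integer programming over polytopes of Chvátal rank one is as hard as lattice problems. Corollary 2.4 carries the latter phenomenon over to clique families.

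Our main results are positive. Take any tractable convex relaxation of the SSP of any graph. We show that the stable set problem can be solved in time polynomial in the input size and in the number of facets that the relaxation misses (Theorem 3.1). Nothing needs to be known about these facets. The analogue for general 0/1 programs fails unless NP = RP, since they remain hard when they have at most one solution [29].

Matching-type facets can be exponentially many, so they need another argument. In graphs with no long pyramid we enforce, in quasi-polynomial time, all the valid inequalities of all the claw-free induced subgraphs at once (Theorem 5.1). In these graphs the stable set problem is NP-hard, but up to a quasi-polynomial factor its cost is polynomial in the number of facets that contain a claw (Theorem 5.2). When there is no such facet we get a quasi-polynomial algorithm, under a hypothesis that includes both perfect and claw-free graphs. We do not obtain an efficient algorithm for *every* graph described by clique family inequalities.

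Definitions follow below. Section 2 contains the negative results. Section 3 treats graphs with few facets. Section 4 develops the tools for claw-free subgraphs, and Section 5 proves the theorems on graphs with no long pyramid. Section 6 lists open questions.

### 1.1 Notations and definitions

Let $G(V,E)$ be a finite simple graph with $n$ vertices. We write $N[U]$ for the union of $U\subseteq V$ and its neighbors, $\alpha(U)$ for the stability number of $G[U]$, and $x(U)=\sum_{v\in U}x_v$. The maximum $w$-weight of a stable set is $\alpha_w$. The *fractional clique cover number* $\rho(U)$ is the least total weight of a non-negative weighting of cliques that covers each vertex of $U$ with weight at least one. Two vertex sets *touch* if they intersect or are joined by an edge.

A *claw* is an induced $K_{1,3}$. A graph is *quasi-line* if every neighborhood is a union of two cliques. For $\ell\ge2$, an *$\ell$-pyramid* is an induced subgraph consisting of a triangle, a further vertex $a$, and three paths of length at least $\ell$ from $a$ to the three vertices of the triangle. The paths share only $a$, and there are no other edges. Every $\ell$-pyramid contains a claw, a triangle and an odd hole.

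$STAB(G)$ is the convex hull of the incidence vectors of stable sets. A *facet* means a facet inducing inequality, up to scaling. The facets $x_v\geq 0$ are *trivial*; the others have the form $ax\le b$ with $a\ge0$. The *support* of an inequality is the subgraph induced by the vertices with non-zero coefficient. By sequential lifting [24], every non-trivial facet of $STAB(G[U])$ extends, with non-negative coefficients outside $U$, to a facet of $STAB(G)$.

Oracles and encoding sizes are as in [15]. We use the following theorem of Frank and Tardos [13]. If the vertices of a polytope in $\mathbb R^n$ have size at most $\varphi$, then any rational objective can be replaced, in polynomial time, by an integral one of size polynomial in $n$ and $\varphi$ that has the same optimal vertices.

## 2 From quasi-line to arbitrary graphs

Let $\mathcal F$ be a family of maximal cliques, with repetitions allowed. Let $p\ge2$, and suppose that $|\mathcal F|=qp+r$ with $q\geq2$ and $0<r<p$. Let $I$ be the set of vertices in at least $p$ members of $\mathcal F$, and $O$ the set of vertices in exactly $p-1$. The *clique family inequality*

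$$x(I)+\frac{p-r-1}{p-r}\,x(O)\le q \tag{1}$$

is valid for $STAB(G)$ [23]. Let $BR(G)$ be the set of non-negative vectors that satisfy all clique inequalities and all inequalities (1).

**Theorem 2.1** [5, 10] *If $G$ is quasi-line, then $STAB(G)=BR(G)$.*

Membership in $BR(G)$ can therefore be tested in polynomial time for quasi-line graphs. This does not extend to claw-free graphs, unless P = NP.

**Theorem 2.2** *It is NP-hard to decide whether a rational vector $x\geq 0$ violates an inequality (1), even if $\alpha(G)=2$ and $x$ satisfies all clique inequalities.*

**Proof.** By [2], there is a rational $\delta>0$ such that it is NP-hard to distinguish graphs $H_0$ with $\alpha(H_0)\ge\delta|V(H_0)|$ from those with $\alpha(H_0)<\delta|V(H_0)|/20$.

We first remove triangles. Fix a triangle-free graph $\Gamma$ in which any two vertex sets of density at least $\delta/20$ are joined by an edge. A non-bipartite Ramanujan graph of large degree and girth will do [20]. Let $H$ be the graph on $V(H_0)\times V(\Gamma)$ in which two pairs are adjacent when they are adjacent in both coordinates. Then $H$ is triangle-free, and its stability ratio is at least that of $H_0$.

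Given a stable set of $H$, the vertices of $H_0$ whose fibres have density at least $\delta/20$ form a stable set. So the ratio increases by at most $\delta/20$. With $m=|V(H)|$ and $t=\delta m$, it is thus NP-hard to distinguish $\alpha(H)\ge t$ from $\alpha(H)<t/10$.

Let $G$ be the complement of the disjoint union of $H$ and a 5-cycle $C$, so that $\alpha(G)=2$. Put $\varepsilon=1/(10m)$. Set $x_v=\varepsilon$ on $H$ and $x_v=\frac25-\frac{\varepsilon t}{10}$ on $C$. Every clique has weight at most $\frac9{10}$. Also $x(C)=2-\varepsilon t/2$ and $x(V)<3$.

Suppose $\alpha(H)\ge t$. Add a maximum stable set of $H$ to each of the five stable pairs of $C$. These five cliques of $G$, with $p=2$, give an inequality with $q=2$ and $x(I)\ge2+\varepsilon t/2$.

Suppose $\alpha(H)<t/10$. Since $x(V)<3$, a violated inequality must have $q=2$, so $|\mathcal F|\le3p-1$. Counting incidences gives

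$$|(I\cup O)\cap V(H)|\le\frac{3p-1}{p-1}\,\alpha(H)\le5\alpha(H)<\frac t2 .$$

Hence $x(I\cup O)<2$, and the inequality is satisfied. □

We now turn to larger classes of inequalities. Every $x\in BR(G)$ satisfies

$$x(U)\le\lfloor\rho(U)\rfloor\qquad(U\subseteq V).\tag{2}$$

If $\rho(U)$ is an integer, this follows from the clique inequalities. Otherwise $U$ is not a clique, so $\rho(U)>2$. Multiply an optimal cover by a common denominator $p$ and extend its cliques to maximal ones. This gives an inequality (1) with $U\subseteq I$ and $q=\lfloor\rho(U)\rfloor$.

The *gap closest vector problem* has as input a non-singular integral $d\times d$ matrix $B$, a vector $t\in\mathbb Z^d$ and a positive integer $\delta$. With $L=B\mathbb Z^d$, one must distinguish *close* instances, where $\mathrm{dist}(t,L)\le\delta$, from *far* instances, where $\mathrm{dist}(t,L)>42d^{5/2}\delta$. The hardness of this problem for polynomial factors is a standard assumption.

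**Theorem 2.3** *From such an instance one can construct, in polynomial time, a graph $G$ and an integer $M$ such that:*

*(i) if the instance is close, then $\alpha(G)=\rho(V)=M$;*

*(ii) if it is far, then $\alpha(G)=\lfloor\rho(U)\rfloor+\lfloor\rho(V\setminus U)\rfloor=M-1$ for some $U\subseteq V$.*

**Proof.** Choose $s$ with $\delta<2^s\le2\delta$, and consider the system $Bz+e=t$. Write $e_i=\sum_{j=0}^s2^je_{ij}-2^s$ with 0/1 digits. Write each $z_i$ in the same way, with enough digits to represent every lattice point within distance $\delta$ of $t$.

Introduce digits and carries for all additions. We obtain polynomially many *short* equations, each in at most five 0/1 variables. They are solvable if the instance is close, and the original equations are linear combinations of them.

We turn these into a system $Ax=\mathbf 1$, where $A$ is a 0/1 matrix.

- Each variable $\xi$ gets two columns $\xi,\bar\xi$ and the row $\xi+\bar\xi=1$.
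- Each short equation gets a column $x_\sigma$ for every satisfying assignment $\sigma$, and the row $\sum_\sigma x_\sigma=1$. For each of its variables $\xi$, it also gets the row $\bar\xi+\sum_{\sigma(\xi)=1}x_\sigma=1$.

The short equations are linear combinations of these rows, and each of their 0/1 solutions extends to one of $Ax=\mathbf 1$.

Let $M$ be the number of rows and $c=\mathbf 1A$. The graph $G_0$ has $c_j$ pairwise non-adjacent copies of column $j$. Copies of different columns are adjacent when the columns share a row.

*Claim. Let $\lambda\ge0$. If $U$ contains at most $(\lambda A)_j$ copies of each column $j$, then $\rho(U)\le\lambda\mathbf 1$.* For row $i$, choose at random one copy in $U$ of each of its columns that has such a copy. Distribute the weight $\lambda_i$ according to this random clique. Every vertex of $U$ receives weight at least one. *(End of the claim.)*

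Obtain $G$ by adding $M-1$ pairwise non-adjacent vertices, each adjacent to all of $G_0$. Note that $\rho$ of a complete join is the larger of the two values. The claim with $\lambda=\mathbf 1$ therefore gives $\rho(V)\le M$. A 0/1 solution of $Ax=\mathbf 1$ gives a stable set of size $M$. This proves (i).

Now let the instance be far. By a theorem of Håstad [16], there is $y\ne0$ with $yB$ integral and

$$\mathrm{dist}(yt,\mathbb Z)\ \ge\ \frac{\|y\|_2\,\mathrm{dist}(t,L)}{6d^2+1}\ >\ 3\cdot2^s\|y\|_1 .$$

In terms of digits, the equation $yBz+ye=yt$ reads $(\pi+g)x=b$. Here $\pi$ is integral, $g$ is supported on the digits $e_{ij}$, and

$$\|g\|_1\le2^{s+1}\|y\|_1<\mathrm{dist}(b,\mathbb Z).$$

Choose $\nu$ with $\nu A=\pi+g$ and $\nu\mathbf 1=b$. Regard the positive and negative parts $g^+,g^-\geq 0$ as multipliers of the rows $e_{ij}+\bar e_{ij}=1$. Set $\lambda=\nu+g^-$ and $\mu=-\nu+g^+$. Then

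$$\lambda A\ge\pi,\qquad\mu A\ge-\pi,\qquad\lambda+\mu\ge0,\qquad\lfloor\lambda\mathbf 1\rfloor+\lfloor\mu\mathbf 1\rfloor=-1 .$$

Put $\lambda'=\lambda+\mathbf 1+\lfloor\mu\rfloor$, $\mu'=\mu-\lfloor\mu\rfloor$ and $\pi'=\pi+(\mathbf 1+\lfloor\mu\rfloor)A$. Both $\lambda'$ and $\mu'$ are non-negative, $\pi'$ is integral, and

$$\lambda'A\ge\pi',\qquad\mu'A\ge c-\pi',\qquad\lfloor\lambda'\mathbf 1\rfloor+\lfloor\mu'\mathbf 1\rfloor=M-1 .$$

Let $U$ consist of $\min\{c_j,\max\{0,\pi'_j\}\}$ copies of each column $j$, together with $\lfloor\lambda'\mathbf 1\rfloor$ of the added vertices. The claim gives $\rho(U)\le\lambda'\mathbf 1$ and $\rho(V\setminus U)\le\mu'\mathbf 1$. Since $\alpha(G)\ge M-1$, statement (ii) follows. □

By (2), the maximum of $x(V)$ over $BR(G)$ equals $\alpha(G)$ in both cases. The ellipsoid method then gives the following.

**Corollary 2.4** *Unless the gap closest vector problem above can be solved in polynomial time, there is no family of convex sets $Q(G)$ with $STAB(G)\subseteq Q(G)\subseteq BR(G)$ that can be weakly separated in polynomial time on all graphs.*

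Repeated cliques are not essential here. Join $G$ completely to the complement of a matching with $h$ edges, and give the new vertices weight zero. Every maximal clique then has $2^h$ distinct maximal extensions, and a polynomial $h$ suffices for the multiplicities in (2).

## 3 Graphs with few facets

In Theorem 2.3, two hidden inequalities certify the optimum, and yet the optimum is hard to find. The situation changes when few hidden inequalities complete the description of the *whole* polytope.

**Theorem 3.1** *Let $G$ be any graph. Let $Q$ be a compact convex set with $STAB(G)\subseteq Q\subseteq[0,1]^V$, given by a weak separation oracle. Let $f$ be the number of facets of $STAB(G)$ that are not valid for $Q$. For every rational $w$, a maximum weighted stable set can be found in oracle time polynomial in $n$, $f$ and the size of $w$. The number $f$ need not be known.*

The algorithm learns a missing facet whenever it fails. The combination of learning with downward self-reduction is an idea from complexity theory [17]. It applies here because both branches at a vertex lead to weighted problems on the same smaller graph.

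**Proof.** Order the vertices as $v_1,\dots,v_n$. Put $V_j=\{v_1,\dots,v_j\}$ and $G_j=G[V_j]$. Whenever we must optimize a weight vector, we first apply the Frank–Tardos theorem and then replace negative weights by zero. All weights are thus non-negative integers of size polynomial in $n$. We never select a vertex of weight zero.

We keep a list of valid inequalities, initially empty. Let $P$ be the set of points of $Q$ that satisfy the list. It contains $STAB(G)$, and hence the ball of radius $\frac1{2n}$ around $\frac1{2n}\mathbf 1$. Put $\varepsilon=1/(n+2)$.

For any weight vector $u$ we can compute a rational point $x^u\in P$ whose value is within $\varepsilon$ of the maximum over $P$. To do so, use weak optimization [15, Chapter 4] and move the result slightly towards the center of the ball. Writing $g(u)=ux^u$, we have

$$\alpha_u\le g(u)+\varepsilon.\tag{3}$$

A *witness of level $j$* is a point of $P$ whose restriction to $V_j$ is not in $STAB(G_j)$.

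*Claim 1. Given weights $w$ supported on $V_i$, we can find in polynomial time either a maximum weighted stable set or a witness of level at most $i$.*

Start with $u=w$ and $S=\emptyset$, and process $j=i,i-1,\dots,1$. Skip $j$ if $u_{v_j}=0$. Otherwise obtain $u'$ from $u$ by setting the weight of $v_j$ to zero, and $u''$ by setting all weights on $N[v_j]$ to zero. Let

$$m=\max\{g(u'),\ u_{v_j}+g(u'')\}.$$

Since $\alpha_u=\max\{\alpha_{u'},\,u_{v_j}+\alpha_{u''}\}$, inequality (3) gives $\alpha_u\le m+\varepsilon$.

If $g(u)>m+\varepsilon$, then $x^u$ is a witness of level $j$, because $u$ is supported on $V_j$. Otherwise continue with a vector attaining $m$. If that vector is $u''$, add $v_j$ to $S$.

The set $S$ remains stable, and each step decreases $w(S)+g(u)$ by at most $\varepsilon$. If no witness appears, then finally $u=0$ and

$$w(S)\ge g(w)-n\varepsilon\ge\alpha_w-(n+1)\varepsilon>\alpha_w-1 .$$

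By integrality, $S$ is optimal. *(End of the claim.)*

*Claim 2. Given a witness, we can find in polynomial time an index $j$ and a facet of $STAB(G_j)$ that is not valid for $P$.*

Let $x$ be a witness of level $j$. With an optimization oracle for the full-dimensional polytope $STAB(G_j)$, one can find a facet violated by $x$ in oracle-polynomial time [15, Section 6.5]. Run that algorithm. Answer each query $u$ by applying Claim 1 to the vectors $u'$ and $u''$ defined above. Both are supported on $V_{j-1}$.

If all these calls return stable sets, then all answers are correct and we obtain the facet. If one call returns a witness, abandon the computation and restart from that witness, whose level is smaller. There are fewer than $n$ restarts. The sizes of the witnesses do not accumulate, because every query is first reduced by the Frank–Tardos theorem. *(End of the claim.)*

The algorithm applies Claim 1 to the given weights. If it gets a witness, it applies Claim 2, adds the resulting inequality to the list, and starts again.

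Consider an added inequality. It is a facet of some $STAB(G_j)$, and it is violated by a point $x\in P$. It is therefore non-trivial and not yet on the list. Being a facet of a 0/1 polytope, it has polynomial size.

Lift it to a facet of $STAB(G)$. The new coefficients are non-negative, so $x$ also violates the lifted facet. That facet is thus one of the $f$ facets not valid for $Q$. Together with $j$, it determines the added inequality. Hence at most $nf$ inequalities are added. □

Take for $Q$ the theta body intersected with the odd cycle inequalities. It can be weakly separated in polynomial time, and it satisfies all clique inequalities [15, Chapter 9].

**Corollary 3.2** *In every graph, a maximum weighted stable set can be found in time polynomial in the input size and in the number of facets of the SSP other than trivial, clique and odd hole inequalities.*

## 4 Relaxations for claw-free subgraphs

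From now on, a *relaxation* is a rational polytope $P$ with $STAB(G)\subseteq P\subseteq[0,1]^V$. We call $P$ *exact on* $U\subseteq V$ if the restriction to $U$ of every point of $P$ lies in $STAB(G[U])$. Exactness passes to subsets of $U$. Also, if $P$ is exact on every component of $G[U]$, then it is exact on $U$.

We want one relaxation that is exact on all claw-free sets. We build it from the cube by intersections and by one further operation.

### 4.1 Compositions

A *scheme* on $V_0\subseteq V$ is an indexed family of polynomially many subsets of $V_0$, called *particles*, together with a collection of *admissible* subfamilies, such that:

1. no two particles of an admissible subfamily touch;
2. every stable set of $G[V_0]$ is covered by an admissible subfamily;
3. for non-negative weights on the particles, an admissible subfamily of maximum weight can be found in polynomial time.

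Assign a relaxation $P_A$ to each particle $A$. Consider the vectors on $V_0$ obtained as follows: choose an admissible subfamily, put on each of its particles $A$ the restriction of a point of $P_A$, and put zero elsewhere. The *composition* of the $P_A$ is the set of $x\in[0,1]^V$ whose restriction to $V_0$ is a convex combination of such vectors.

By property 2, the composition is a relaxation. By property 1:

$$\text{if } U\subseteq V_0 \text{ and each } P_A \text{ is exact on } U\cap A, \text{ then the composition is exact on } U.\tag{4}$$

**Lemma 4.1** *Let $P$ be obtained from the cube by intersections and compositions, nested to depth $d$. Suppose that each operation has $n^{O(1)}$ operands and can be generated in polynomial time. Then optimization and separation over $P$ take time $n^{O(d^2)}$ times a polynomial in the size of the given vector.*

**Proof.** The vertex complexity and the facet complexity of a polytope are within a factor $4n^2$ of each other [15, Section 6.2]. An intersection does not increase the facet complexity. A vertex of a composition is made of at most $n$ restrictions of vertices of operands, and of 0/1 entries. Hence all the polytopes involved have complexity at most $\varphi=n^{O(d)}$. At the start of each optimization we reduce the objective to size $(n\varphi)^{O(1)}$ by the Frank–Tardos theorem.

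To optimize over a composition, first optimize over each $P_A$ with the objective restricted to $A$. These values are non-negative, since $0\in P_A$. Then use property 3. The coordinates outside $V_0$ are chosen independently.

To optimize over an intersection, use the equivalence of optimization and separation [15, Section 6.4] in both directions. This takes $(n\varphi)^{O(1)}$ optimizations over the operands.

The total time is $(n\varphi)^{O(d)}$, apart from reducing the given objective. Separation over $P$ follows from the same equivalence. □

The next lemma lets us delete an unknown set of small stability number. Its proof adapts Yannakakis' halving argument for cliques and stable sets [30]. Call $X\subseteq V$ *thin* if $\alpha(X)\le2$.

**Lemma 4.2** *From a relaxation $P$ one can build, with additional depth $O(\log^2n)$, a relaxation $\Delta(P)$ with the following property. If $X\subseteq U$ is thin and $P$ is exact on $U\setminus X$, then $\Delta(P)$ is exact on $U$.*

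**Proof.** For $a\geq 0$ and $W\subseteq V$ we construct an operator $\Delta_{a,W}$ that has this property for all $X\subseteq W$ with $\alpha(X)\le a$. We use induction on $a$ and then on $|W|$. If $a=0$ or $W=\emptyset$, take the identity.

Otherwise let $W^+$ be the set of $v\in W$ with $|N[v]\cap W|>|W|/2$. Consider the scheme on $V$ whose admissible subfamilies are

$$\{V\setminus W^+\}\qquad\text{and}\qquad\{\{v\},\,V\setminus N[v]\}\quad(v\in W^+).$$

Assign $P$ to $V\setminus W^+$, the cube to $\{v\}$, and $\Delta_{a,W\setminus N[v]}(P)$ to $V\setminus N[v]$. Let $P'$ be the composition, and set

$$\Delta_{a,W}(P)=P'\ \cap\bigcap_{v\in W\setminus W^+}\Delta_{a,\,N[v]\cap W}\big(\Delta_{a-1,W}(P)\big).$$

Suppose $X\subseteq W^+$. Then $P$ is exact on $U\setminus W^+$. By induction, $\Delta_{a,W\setminus N[v]}(P)$ is exact on $U\setminus N[v]$ for each $v\in W^+$. By (4), $P'$ is exact on $U$.

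Suppose instead that $v\in X\setminus W^+$. Since $\alpha(X\setminus N[v])\le a-1$, the relaxation $\Delta_{a-1,W}(P)$ is exact on $U\setminus(X\cap N[v])$. The term indexed by $v$ is then exact on $U$.

Every call with the same $a$ halves $W$. The additional depth for $|W|\leq m$ therefore satisfies $d_a(m)\le d_a(m/2)+d_{a-1}(m)+2$. Take $\Delta=\Delta_{2,V}$. □

### 4.2 Dividing a claw-free subgraph

We need three known results. The first is the three-in-a-tree theorem of Chudnovsky and Seymour [7], combined with properties of extended strip decompositions proved in [4]. There, particles are called atoms, admissible subfamilies are called independent, and property 3 is a weighted matching problem.

**Theorem 4.3** [7, 4] *Given $V_0\subseteq V$ and three vertices $z_1,z_2,z_3\in V_0$, one can find in polynomial time one of the following:*

*(i) an induced tree of $G[V_0]$ containing $z_1,z_2,z_3$;*

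*(ii) a scheme on $V_0$ such that, whenever $Z_1,Z_2,Z_3\subseteq V_0$ are connected, pairwise non-touching, and $z_i\in Z_i$, no particle touches all three.*

A *strip decomposition* of a graph $H$ consists of a loopless multigraph $R$, a partition of $V(H)$ into *strips* $H_e$ for $e\in E(R)$, and a possibly empty clique $C_r$ for each $r\in V(R)$. The clique $C_r$ lies in the union of the strips of the edges at $r$. Vertices of different strips are adjacent exactly when they lie in a common $C_r$.

In a *fuzzy circular interval graph* the vertices can be placed on a circle, with a collection of closed arcs, so that two conditions hold. The ends of every edge lie in a common arc. Two vertices in a common arc are adjacent unless they sit at its two different endpoints. The following is a weak form of the structure theorem for claw-free graphs; see also [11].

**Theorem 4.4** [6] *There is a constant $c$ such that every claw-free graph has a strip decomposition in which each strip has stability number at most $c$ or induces a fuzzy circular interval graph.*

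A *haven of order $\theta$* in a graph $R$ assigns to each set $Y$ of fewer than $\theta$ vertices the vertex set $\beta(Y)$ of a component of $R\setminus Y$, so that $\beta(Y')\subseteq\beta(Y)$ whenever $Y\subseteq Y'$. A *$k$-wall* is a subdivided hexagonal grid with $k$ disjoint horizontal paths and $k$ disjoint vertical paths. We use the excluded grid theorem in the following form.

**Theorem 4.5** [26] *For every $k$ there is $\theta\ge k$ with the following property. If $R$ has a haven $\beta$ of order $\theta$, then it has a $k$-wall, not necessarily induced, such that for $|Y|<k$ every horizontal or vertical path that avoids $Y$ lies in $\beta(Y)$.*

Fix $\ell\ge2$. A *net* $T$ is an induced subgraph consisting of three disjoint paths, each with $\ell+1$ vertices, whose first vertices form a triangle. There are no other edges. Let $z_1,z_2,z_3$ be the last vertices of the paths, and let $T^\circ$ be the set of the other $3\ell$ vertices. Put

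$$V_T=(V\setminus N[T^\circ])\cup\{z_1,z_2,z_3\}.$$

A minimal induced tree of $G[V_T]$ through $z_1,z_2,z_3$ forms an $\ell$-pyramid with $T^\circ$. So if $G$ has no $\ell$-pyramid, Theorem 4.3 returns a scheme $\Sigma_T$ on $V_T$ for every net $T$.

There are at most $n^{3\ell+3}$ nets. The next lemma shows that their schemes, together with thin sets, suffice to halve every claw-free subgraph. Choosing well-connected terminals in order to make particles small is an idea of [1, 4]. Here the terminals lie in an unknown subgraph, while the scheme is computed in the ambient graph.

**Lemma 4.6** *There is a constant $b=b(\ell)$ with the following property. Let $G$ have no $\ell$-pyramid, and let $G[U]$ be claw-free, with $|U|\ge2$. Call a subset of $U$ scattered if each of its components has at most $|U|/2$ vertices. Then there is a union $X\subseteq U$ of at most $b$ thin sets such that one of the following holds:*

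*(i) $U\setminus X$ is scattered;*

*(ii) there is a net $T$ with $U\setminus X\subseteq V_T$ such that, for every particle $A$ of $\Sigma_T$, the set $A\cap(U\setminus X)$ becomes scattered after deleting one thin set.*

**Proof.** Put $k=6\ell+20$, take $\theta$ from Theorem 4.5, and let $b=\max\{c,\theta\}$. Assume that (i) fails. Take a strip decomposition of $H=G[U]$ as in Theorem 4.4. Since $H$ is claw-free, $N[v]\cap U$ is thin for every $v\in U$.

*Claim 1. Every strip has at most $|U|/2$ vertices.*

Suppose that some strip is larger. If its stability number is at most $c$, then the closed neighborhoods of a maximal stable set cover it. Deleting them gives (i).

Otherwise the strip is a fuzzy circular interval graph. Choose two points of the circle so that each open arc between them holds at most half of its vertices. The representing arcs through one point are covered by two of them, and the vertices in one representing arc form a thin set. Delete these at most four thin sets and the two end cliques of the strip. The remainder of $U$ is scattered, so again (i) holds. *(End of the claim.)*

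Split each strip into its components, using parallel edges. All strips are now connected. Let $R_0$ be the spanning subgraph of $R$ formed by the edges whose strips meet both end cliques. For $Y\subseteq V(R)$, write $C(Y)=\bigcup_{r\in Y}C_r$.

Since (i) fails, for $|Y|<\theta$ the graph $H\setminus C(Y)$ has a unique component $\Gamma(Y)$ with more than $|U|/2$ vertices. Put

$$\beta(Y)=\{r\in V(R):\ C_r\cap\Gamma(Y)\ne\emptyset\}.$$

*Claim 2. $\beta$ is a haven of order $\theta$ in $R_0$.*

By Claim 1, $\Gamma(Y)$ contains an edge between different strips. So $\beta(Y)$ is non-empty, and clearly it avoids $Y$. A path of $\Gamma(Y)$ between two of the cliques gives a walk in $R_0$ through vertices of $\beta(Y)$, so $\beta(Y)$ is connected. If $r\in\beta(Y)$ and $e=rr'$ is an edge of $R_0\setminus Y$, then $H_e\subseteq\Gamma(Y)$, and hence $r'\in\beta(Y)$. Thus $\beta(Y)$ is a component of $R_0\setminus Y$. Finally, $Y\subseteq Y'$ implies $\Gamma(Y')\subseteq\Gamma(Y)$. *(End of the claim.)*

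Take the wall given by Theorem 4.5, and a vertex $r_0$ of degree three in its middle. Follow the horizontal path through $r_0$ in both directions, and the vertical path in the third direction. This gives paths $L_1,L_2,L_3$ that share only $r_0$. Each meets at least $k/2-2$ vertical paths or at least $k/2-2$ horizontal paths.

For each edge of $L_i$, choose a shortest path in its strip between the two end cliques. It meets each of these cliques in exactly one vertex. Concatenating, we obtain three disjoint induced paths of $H$. Their first vertices form a triangle in $C_{r_0}$, and there are no other edges between them. Their first $\ell+1$ vertices therefore form a net $T$, with last vertices $z_1,z_2,z_3$.

Let $e_i$ be the edge of $L_i$ whose strip contains $z_i$, and let $u_i$ be its end farther from $r_0$. Let $D$ consist of the vertices that precede $u_i$ on $L_i$, for $i=1,2,3$. Then $|D|\le3\ell+1$, and $T^\circ$ meets $C_r$ only for $r\in D$. Put

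$$X=(N[T^\circ]\cap U)\cup C(D).$$

This is a union of at most $6\ell+1\le b$ thin sets, and $U\setminus X\subseteq V_T$.

Fix a particle $A$ of $\Sigma_T$, and let $B=\{r\notin D: C_r\cap A\ne\emptyset\}$.

*Claim 3. $R_0\setminus D$ does not contain three disjoint paths from $\{u_1,u_2,u_3\}$ to $B$.*

Suppose it does. Let $Z_i$ consist of the part of the chosen path in $H_{e_i}$ from $z_i$ to $C_{u_i}$, together with the strips along the path of $R_0\setminus D$ that starts at $u_i$. This set is connected. It meets a clique $C_r$ with $r\in B$, so it touches $A$.

A strip with both ends outside $D$ does not touch $T^\circ$. Hence $Z_i\subseteq V_T$.

The three sets use different strips. The set $Z_i$ meets $C_r$ only if $r$ is on its own path or is the other end of $e_i$. It does not meet $C_{r_0}$, because $z_i$ is not a vertex of the triangle. So no clique $C_r$ meets two of the sets, and they are pairwise non-touching. This contradicts Theorem 4.3(ii). *(End of the claim.)*

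By Menger's theorem, a set $Y$ of at most two vertices separates $\{u_1,u_2,u_3\}$ from $B$ in $R_0\setminus D$. One of the paths $L_i\setminus D$ avoids $Y$. Since $|D\cup Y|\le3\ell+3<k/2-2$, it meets a horizontal or vertical path that avoids $D\cup Y$. Therefore $u_i\in\beta(D\cup Y)$, and so

$$\beta(D\cup Y)\cap B=\emptyset.\tag{5}$$

The set $C(Y)$ is thin. Suppose that $(A\cap U)\setminus(X\cup C(Y))$ has a component with more than $|U|/2$ vertices. This component lies in $\Gamma(D\cup Y)$. By Claim 1 it is not contained in one strip, so it meets some $C_r$. Then $r\in\beta(D\cup Y)\cap B$, contrary to (5). Thus (ii) holds. □

## 5 Graphs with no long pyramid

**Theorem 5.1** *Fix $\ell\ge2$. Every graph $G$ with no $\ell$-pyramid has a relaxation $P$ such that:*

*(i) $P$ satisfies every inequality that is valid for $STAB(G)$ and has claw-free support;*

*(ii) given $G$, optimization and separation over $P$ take time $2^{O(\log^7n)}$ times a polynomial in the size of the given vector.*

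**Proof.** For a relaxation $P$ and a net $T$, let $\Sigma_T(P)$ be the composition along $\Sigma_T$ in which every particle is assigned $P$. Let $P_0=[0,1]^V$ and

$$P_{j+1}=\Delta^b\Big(P_j\ \cap\ \bigcap_T\Sigma_T\big(\Delta(P_j)\big)\Big).\tag{6}$$

Here $T$ ranges over all nets, and $\Delta^b$ denotes $b$ applications of $\Delta$.

We show by induction that $P_j$ is exact on every claw-free set of at most $2^j$ vertices. Every relaxation is exact on a single vertex. So let $G[U]$ be claw-free with $2\le|U|\le2^{j+1}$. By induction, $P_j$ is exact on every scattered subset of $U$. Take $X$ from Lemma 4.6.

In case (i) of that lemma, $P_j$ is exact on $U\setminus X$. In case (ii), Lemma 4.2 shows that $\Delta(P_j)$ is exact on $A\cap(U\setminus X)$ for every particle $A$ of $\Sigma_T$. By (4), $\Sigma_T(\Delta(P_j))$ is then exact on $U\setminus X$.

In both cases the intersection in (6) is exact on $U\setminus X$. The $b$ applications of $\Delta$ restore the thin sets that form $X$, one at a time. Hence $P_{j+1}$ is exact on $U$.

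Thus $P=P_{\lceil\log_2n\rceil}$ satisfies (i). Each step (6) adds depth $O(\log^2n)$, so $P$ has depth $O(\log^3n)$. Lemma 4.1 gives (ii). □

In particular, $P$ satisfies the system of Theorem 2.1 for every quasi-line induced subgraph. Taking $Q=P$ in Theorem 3.1 gives our main algorithm.

**Theorem 5.2** *Fix $\ell\ge2$. Let $G$ have no $\ell$-pyramid, and let $f$ be the number of facets of $STAB(G)$ whose support contains a claw. A maximum weighted stable set can be found in time $2^{O(\log^7n)}$ times a polynomial in $f$ and in the input size.*

**Corollary 5.3** *For fixed $\ell$, the maximum weighted stable set problem can be solved in quasi-polynomial time on graphs that have no $\ell$-pyramid and whose facets all have claw-free support. This applies, in particular, to graphs with no $\ell$-pyramid whose SSP is described by non-negativity, clique inequalities, and the clique family inequalities of their quasi-line induced subgraphs.*

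Perfect graphs and claw-free graphs satisfy both hypotheses of the first statement, with $\ell=2$. So do the triangle-free graphs described by clique and odd hole inequalities.

The dependence on $f$ in Theorem 5.2 cannot be removed unless NP has quasi-polynomial algorithms, since the stable set problem is NP-hard on triangle-free graphs.

## 6 Open questions

The main question is whether the stable set problem is tractable on every graph with $STAB(G)=BR(G)$. Corollary 3.2 settles the case of polynomially many facets beyond cliques and odd holes. Corollary 5.3 gives quasi-polynomial time when the supports are claw-free and long pyramids are absent. By Theorem 2.3, a general solution should not be expected to use only the exactness of $BR(G)$ for the given objective.

A first step would be to remove the hypothesis on pyramids from Corollary 5.3. A long pyramid with three odd paths is $\alpha$-critical, so it already produces a facet that contains a claw. Our proof needs to exclude the other parities too. However, it uses the hypothesis only for nets at the center of a large wall.

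We also do not know whether Theorem 5.1 holds with a polynomial running time. Our construction has unbounded depth for two reasons: the deletion of unknown thin sets, and the repeated halving of the support. The theta body handles unknown cliques in polynomial time, and it would be useful to combine it directly with the matching computations of Theorem 4.3.

Finally, Theorem 3.1 uses the fact that selecting a vertex only forces other variables to zero. This fails for hypergraphs. Does the theorem hold for all 0/1 packing problems?
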